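# Selecting Sparse Interactions of Logarithmic Order in Polynomial Time among Dependent, Randomly Perturbed Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a filter method that finds the interactions through which a label depends on $d$ measured features, however the underlying quantities depend on one another. We assume that the regression function is a combination of $s$ products of at most $k$ known basis functions, with coefficients of size at least $\alpha$. We also assume that the measurements carry independent noise, some of whose moments are drawn at random once for the whole dataset. One of these must be a moment to which the regression function is blind. For multilinear models, a random mean and variance suffice.

For a fixed basis and noise level, one forward pass with the Hilbert-Schmidt Independence Criterion (HSIC), followed by least squares, recovers every interaction with high probability. It needs $\mathrm{poly}(2^k,s,1/\alpha)\log d$ observations and time $\mathrm{poly}(2^k,s,1/\alpha)\,d\log d$, so the order $k$ may grow like $\log d$. Variants cover decision trees on binned features and Boolean juntas whose bits are perturbed in pairs. Sums of functions in a Gaussian RKHS are covered with $k^k$ in place of $2^k$ and further factors of $\log d$.

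## 1 Introduction

Suppose we observe features $x=(x_1,\dots,x_d)$ with a label $y$, and wish to know which features matter. Song et al. (2007) proposed to search greedily for the subset on which $y$ depends most strongly, measuring dependence by HSIC (Gretton et al., 2005). They wanted a generic filter that detects nonlinear interactions without enumerating subsets.

Their XOR experiment shows the obstacle: a feature may matter although it is independent of the label. For an interaction of order $k$, exhaustive search examines about $d^k$ subsets. In the worst case, every statistical query algorithm needs $d^{\Omega(k)}$ resources (Blum et al., 1994).

**Perturbed Features.** The XOR relies on an exact cancellation. Kalai and Teng (2008) showed that if the features are independent and their means are slightly randomised, an interaction leaves a trace on all its parts. It can then be grown one feature at a time. Independence ensures that few products of features correlate with the label, so the search stays small. Genes and EEG channels are far from independent, however, and for dependent features almost every product may correlate with the label.

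**Feature Selection Criterion.** To grow interactions among dependent features, we need a score with two properties.

**I:** The initial segments of a true interaction receive large scores.

**II:** Few candidates receive large scores, however large $d$ is.

Property II can be enforced by regressing each new feature on what has already been selected. This endangers Property I. The selected features depend on the perturbation, so the regression may restore the cancellation that the perturbation removed.

**REHSIC.** We resolve this conflict by using a moment of the noise that the regression function cannot see. In a multilinear model, for instance, the noise variance of $x_j$ has no effect on any correlation between $y$ and the other features. A forward pass can therefore reach feature $j$ without having learnt anything about that variance. Yet the variance shifts the score of every interaction ending at $j$. Each feature thus brings fresh randomness exactly when it is examined.

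We call the resulting algorithm residual HSIC (REHSIC). Under the model of Section 2, and with a lower bound on the nonzero coefficients, it recovers all interactions exactly (Theorem 3). Its cost is nearly linear in $d$, and polynomial both in $2^k$ and in the number of interactions. It uses observations from a single distribution and needs no model of the dependence among features. Without the lower bound, it learns the regression function and its important features, with $k^k$ in place of $2^k$ (Theorem 4).

## 2 Measures of Residual Dependence

Each feature takes values in a domain $\mathcal X$. We are given basis functions $\phi_0=1$ and $\phi_1,\dots,\phi_D:\mathcal X\to[-1,1]$.

A *term* is a vector $t\in\{0,\dots,D\}^d$, and stands for the product $\phi_t(x)=\prod_j\phi_{t_j}(x_j)$. Its *order* $|t|$ is its number of nonzero entries. We write $u\preceq t$ if $u$ arises from $t$ by setting some entries to zero. The label lies in $[-1,1]$ and satisfies

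$$
\mathbb E[y\mid x]=f(x)=\sum_{|t|\le k}c_t\,\phi_t(x),\qquad\text{with at most } s \text{ nonzero } c_t. \tag{1}
$$

Any combination $g$ of terms can be written as $g=\sum_{b=0}^D\phi_b(x_j)\,\Delta_{jb}g$, where $\Delta_{jb}g$ is a combination of terms that do not involve $x_j$. We let $\Delta_t$ be the composition of the $\Delta_{jt_j}$ over all $j$ with $t_j\ne0$. If $t$ is maximal among the terms with $c_t\neq0$, then $\Delta_tf=c_t$.

**The Perturbation.** Let $z$ be a hidden variable with an *arbitrary* distribution, such as the vector of true feature values. Feature $j$ has parameters $\theta_j=(\theta_{j0},\dots,\theta_{jD})$. Given $z$, the features are independent, and the law of $x_j$ depends only on $z$ and $\theta_j$. We require known test functions $h_1,\dots,h_D:\mathcal X\to[-1,1]$ and a number $\sigma\in(0,1]$ such that

$$
\mathbb E[\phi_b(x_j)\mid z]=\theta_{jb}+A_{jb}(z),\qquad 1\le b\le D, \tag{2}
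$$

$$
\mathbb E[h_a(x_j)\phi_b(x_j)\mid z]=\delta_{ab}\,\theta_{j0}+B_{jab}(z,\theta_{j1},\dots,\theta_{jD}),\qquad 1\le a\le D,\ \ 0\le b\le D, \tag{3}
$$

$$
\mathrm{Cov}\big[(\phi_1(x_j),\dots,\phi_D(x_j))\mid z\big]\succeq\sigma I. \tag{4}
$$

The functions $A_{jb}$ and $B_{jab}$ are arbitrary and unknown. They are fixed first, together with $f$ and the law of $z$. The parameters $\theta_{ja}$ are then drawn independently, from densities bounded by $1/(2\sigma)$. All observations are drawn independently with this one value of $\theta$. The learner sees neither $\theta$ nor $z$. Note that (1) concerns the *measured* features.

The basic example is a multilinear $f$, with $D=1$ and $\phi_1(x)=h_1(x)=x$, and

$$
x_j=z_j+\theta_{j1}+\sqrt{\theta_{j0}}\;e_j. \tag{5}
$$

Here the $e_j$ are independent noise variables with mean zero and variance one, $\theta_{j0}\ge\sigma$, and the scales are such that $|x_j|\le1$. Conditions (2)–(4) hold because $\mathbb E[x_j^2\mid z]=(z_j+\theta_{j1})^2+\theta_{j0}$. Section 5 gives further examples.

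Throughout, $\mathbb E$ averages over a fresh observation, with $\theta$ and all fitted functions held fixed. The symbols $\mathbf P$ and $\mathbf E$ refer to the draw of $\theta$ and of the training data.

**Residual Products.** Let $p_j=(p_{j1},\dots,p_{jD})$ be functions of $x_{<j}=(x_1,\dots,x_{j-1})$ with values in $[-1,1]$. We call them *predictors*, and define the residuals

$$
R_{ja}=\frac{h_a(x_j)-p_{ja}(x_{<j})}{2\sqrt D},\qquad\text{so that}\quad\sum_{a=1}^D R_{ja}^2\le1. \tag{6}
$$

For a term $t$ with nonzero entries at $j_1<\dots<j_n$, put $G_{t,i}=\prod_{l\le i}R_{j_l t_{j_l}}$. We score such a product $G$ by its HSIC with $y$ under linear kernels, which equals $\mathrm{Cov}(G,y)^2$. Our products will have mean close to zero, so it suffices to study $\mathbb E[yG]$.

**Property (I)** The predictors will be learnt from data. We call them *non-anticipating* if, for every $j$, the parameter $\theta_{j0}$ is independent of the collection formed by $p_1,\dots,p_j$ and all the other parameters. Nothing is assumed about their accuracy. The following theorem, like all the others, is proved in the appendix.

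**Theorem 1 (Dependence is Not Cancelled)** *Assume (1)–(3), with $\theta$ drawn as above, and let the predictors be non-anticipating. Put $\rho=\sigma/(8\sqrt D)$. Then for every term $t$, every $1\le i\le|t|$ and every $\beta>0$,*

$$
\mathbf P\Big(\,|\mathbb E[y\,G_{t,i}]|<\beta^2\rho^{|t|}\,|\mathbb E[\Delta_tf]|\,\Big)\le\beta .
$$

**Property (II)** The *Gram norm* of functions $F_1,\dots,F_n$ is the largest eigenvalue of the matrix $(\mathbb E[F_uF_v])_{uv}$. To keep it small we do not need to predict $h_a(x_j)$ well, which may be intractable. The prediction error only has to be nearly orthogonal to a short list of functions.

**Theorem 2 (Few Products are Dependent)** *Let $F_1,\dots,F_n$ have Gram norm $\Lambda$, and suppose that*

$$
\big|\mathbb E[(h_a(x_j)-p_{ja})F_uF_v]\big|\le3\tau\qquad\text{for all }a,u,v. \tag{7}
$$

*Then the family of all $F_u$ and all $F_uR_{ja}$ has Gram norm at most $\Lambda+3n\tau/2$. Moreover, a family of Gram norm at most $2$ has at most $8/\gamma^2$ members $G$ with $|\mathbb E[yG]|\ge\gamma/2$.*

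## 3 Feature Selection via Residual HSIC

It remains to learn predictors that satisfy (7) and are non-anticipating. Raw data reveal $\theta_{j0}$ through higher moments, so we first round them in two ways.

- Each label is replaced by a random sign with mean $y$. This preserves (1), and we keep the name $y$.
- For each observation and each $j$, we pick $a\in\{1,\dots,D\}$ uniformly and draw a random sign with mean $h_a(x_j)$. We let $\xi_{ja}$ be $D$ times this sign, and set $\xi_{jb}=0$ for $b\neq a$. Then $\mathbb E[\xi_{ja}\mid x]=h_a(x_j)$ for every $a$.

We use three independent samples $Z_1,Z_2,Z_3$ of size $m$, and write $\hat{\mathbb E}_1$ for the average over $Z_1$. We write $\mathrm{HSIC}(G,Z_2)$ for the unbiased estimator of Song et al. (2007), with linear kernels on $G(x)$ and $y$. It is a U-statistic of order four whose kernel is bounded by $4$. For linear kernels it can be computed in time $O(m)$.

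---

**Algorithm 1** REHSIC

**Input:** samples $Z_1,Z_2,Z_3$, an order $k$ and a threshold $\gamma\le1/2$
**Output:** a set of terms $\mathcal T$ and a fit $\hat f=\sum_{t\in\mathcal T}\hat c_t\phi_t$

1. $L\leftarrow\lfloor8/\gamma^2\rfloor+1$, $\ \tau\leftarrow1/(2L^2)$, $\ \mathcal L\leftarrow\{1\}$
2. **for** $j=1,\dots,d$ **do**
3. &emsp; fit $p_{j1},\dots,p_{jD}$ on $Z_1$ against $\mathcal L$
4. &emsp; $\mathcal C\leftarrow\{FR_{ja}:F\in\mathcal L\text{ has fewer than }k\text{ factors},\ 1\le a\le D\}$
5. &emsp; append to $\mathcal L$ each $G\in\mathcal C$ with $\mathrm{HSIC}(G,Z_2)\ge\gamma^2$, as long as $|\mathcal L|<L$
6. **end for**
7. $\mathcal T\leftarrow\{u:u\preceq t\text{ for the term }t\text{ of some member of }\mathcal L\}$
8. $\hat f\leftarrow$ the least squares fit of $y$ on $\{\phi_t:t\in\mathcal T\}$, using $Z_3$

---

Each member of $\mathcal L$ is a product $\prod_{j:\,t_j\ne0}R_{jt_j}$, and $t$ is its term.

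Step 3 is a boosting loop, run for each $a$. It starts from $p_{ja}=0$ and looks, in a fixed order, for $F,F'\in\mathcal L$ such that $r=\hat{\mathbb E}_1[(\xi_{ja}-p_{ja})FF']$ satisfies $|r|>2\tau$. It then adds $\tau\,\mathrm{sgn}(r)FF'$ to $p_{ja}$ and clips the result to $[-1,1]$. It stops when no such pair exists, or after $\tau^{-2}$ updates. This step sees feature $j$ only through $\xi_j$, and does not use the labels of $Z_1$.

Step 5 may admit products of irrelevant features that act as proxies. Property II limits their number, and step 8 removes them.

**Theorem 3 (REHSIC Recovers All Interactions)** *Assume the model (1)–(4), with $d\ge2$ and $k\ge1$. Suppose every nonzero coefficient satisfies $|c_t|\ge\alpha$, where $0<\alpha\le1$. For $\delta\in(0,1)$ put*

$$
Q=\Big(\frac{2D}{\sigma}\Big)^{k}\frac{s}{\alpha\delta}.
$$

*There are an absolute constant $C$, a threshold $\gamma$ and a sample size $m\le Q^C\log d$ for which the following holds. REHSIC uses at most $Q^Cd\log d$ arithmetic operations and evaluations of the $\phi_a$ and $h_a$. With probability at least $1-\delta$ over $\theta$ and the data,*

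$$
\{t:|\hat c_t|>\alpha/2\}=\{t:c_t\ne0\}\qquad\text{and}\qquad\sum_t|\hat c_t-c_t|\le\alpha/3 .
$$

Here $\hat c_t=0$ outside $\mathcal T$. Nothing in the bound depends on the law of $z$. For constant $D$ and $\sigma$, the running time is polynomial in $d$ whenever $k=O(\log d)$ and $s/(\alpha\delta)$ is polynomial in $d$.

When coefficients may be arbitrarily small, we ask instead for the features that have a noticeable effect. Define the *importance* of feature $j$ by

$$
I_j(f)=\Big(\sum_{a\ge1}\mathbb E\big[(\Delta_{ja}f)^2\big]\Big)^{1/2}.
$$

For multilinear $f$ this is the root mean square of $\partial f/\partial x_j$.

**Theorem 4 (No Coefficient Bound is Needed)** *Assume the model (1)–(4), with $d\ge2$ and $k\ge1$. For $\varepsilon,\delta\in(0,1)$ put $Q=(2kD/\sigma)^ks/(\varepsilon\delta)$. With $Q^C\log d$ observations and $Q^Cd\log d$ operations, REHSIC followed by thresholding estimates of $I_j(\hat f)$ achieves the following with probability at least $1-\delta$:*

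- $\mathbb E[(\hat f-f)^2]\le\varepsilon^2$;
- *every feature with $I_j(f)\ge\varepsilon$ is selected;*
- *no feature that is absent from $f$ is selected.*

## 4 Connections to Other Approaches

**Kernel Filters.** Song et al. (2007) proved that their HSIC estimator is unbiased and concentrated, but gave no guarantee on the selected set. Liu and Ruan (2024) showed that even the population maximiser of HSIC can omit necessary features. For a related objective, Liu and Ruan (2020) recover pure interactions of order $k$ from about $d^{2(k-1)}\log d$ observations. Their control of false selections requires the noise features to be independent of the signal features. They assume no perturbation, and without one the $d^{\Omega(k)}$ statistical query bound applies.

**Independent Features.** Smoothed analysis is due to Spielman and Teng (2004). Kalai and Teng (2008) and Kalai et al. (2009) used it to learn decision trees and DNF formulas under perturbed product distributions. Cornacchia et al. (2025) obtain related results for gradient descent. Andoni et al. (2014) learn sparse real polynomials under Gaussian and uniform product distributions. Growing terms from their parts, and bounding small values through a negative moment, are both ideas of Kalai and Teng.

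**Dependent Features.** The closest result we know is that of Chandrasekaran and Klivans (2025). They learn functions of $O(\log d)$ bits in polynomial time under Markov random fields with a perturbed external field, by first learning the graph. We assume no graph and never learn the distribution of the features. Our perturbation differs from theirs, so neither theorem contains the other.

Kalai and Teng asked whether their result extends to an arbitrary distribution whose bits are flipped independently at random rates. Section 5 gives a positive answer for juntas when bits are perturbed in pairs. We do not settle their question for single bits, since a single bit has no spare moment to play the part of $\theta_{j0}$.

**Residuals and Boosting.** Products of exact conditional residuals form a Fourier basis for a Bayesian network (Heidari and Khardon, 2025). Step 3 is the boosting argument of Trevisan et al. (2009) and Hébert-Johnson et al. (2018). The new element is Theorem 1, together with the rounding that makes it applicable. It allows the residuals to be fitted against a list that was itself chosen using the labels.

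## 5 Variants of REHSIC

Different choices of $\phi_a$ and $h_a$ give selectors for different problems. Multilinear regression was covered by (5). In the next three examples, $x_j$ equals $z_j$ with probability $1-\eta$, and is otherwise drawn from a random law $\nu_j$. The rate $\eta>0$ is an arbitrarily small constant, and the variables $U_{jn}$ are independent and uniform on $[-1,1]$.

In each case $\nu_j$ has density at least $1/2$ with respect to a reference law $\mu$. The covariance in (4) is therefore at least $\eta/2$ times the covariance under $\mu$.

**Decision trees** Divide $[0,1)$ into equal bins $J_0,\dots,J_D$. Let $\omega$ be $+1$ on the left half of each bin and $-1$ on the right half. Take $\phi_a=1_{J_a}$ and $h_a=\omega\,(1_{J_a}-1_{J_0})$. Let $\mu$ be uniform, and let $\nu_j$ be the random histogram with density

$$
1+\frac{U_{j0}\,\omega+\sum_{a\ge1}U_{ja}(1_{J_a}-1_{J_0})}{2(D+1)} .
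$$

Then (2)–(4) hold with $\sigma=\eta/(2(D+1)^2)$ and $\theta_{ja}=\sigma U_{ja}$.

A tree of depth $k$ with leaves $\pm1$ and splits at bin boundaries is an integer combination of at most $2^k(D+1)^k$ terms. If labels are flipped at a constant rate $\pi<1/2$, Theorem 3 applies with $\alpha=1-2\pi$. For fixed $D$, such trees of depth $O(\log d)$ are therefore learnt exactly in polynomial time, for every distribution of $z$.

**Boolean juntas** Group the bits into known pairs, and treat a pair $(x',x'')\in\{\pm1\}^2$ as one feature. Take $\phi_1=h_2=x'$ and $\phi_2=h_1=x''$. Let $\mu$ be uniform, and let $\nu_j$ have density

$$
1+(U_{j1}x'+U_{j2}x''+U_{j0}x'x'')/6 .
$$

Then (2)–(4) hold with $\sigma=\eta/6$ and $\theta_{ja}=\sigma U_{ja}$.

A $\pm1$-valued function of $k$ bits has the form (1) provided no two of these bits are paired. For a uniformly random pairing of $d$ bits, this fails with probability at most $k^2/d$. The Fourier coefficients are multiples of $2^{1-k}$, so with label flips we may take $s=2^k$ and $\alpha=2^{1-k}(1-2\pi)$. The function is recovered in time $2^{O(k)}d\log d$ for constant $\delta$. If instead all $U_{jn}$ are zero and $z$ is uniform, the problem contains noisy sparse parity.

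**Gaussian kernel regression** Let $\mathcal X=[-1,1]$, let $\mu$ be the arcsine law, and let $T_n$ be the Chebyshev polynomials. Give $\nu_j$ the density

$$
1+\sum_{n\ge1}\frac{U_{jn}}{4n^2}\,T_n. \tag{8}
$$

For any $D$, take $\phi_a=T_a$ and $h_a=T_{D+1+a}$, and condition on the $U_{jn}$ with $n>D+1$. We have $2h_a\phi_b=T_{D+1+a+b}+T_{D+1+a-b}$, which contains $T_{D+1}$ exactly when $a=b$. Hence (2)–(4) hold with

$$
\theta_{ja}=\frac{\eta\,U_{ja}}{8a^2}\quad(a\ge1),\qquad\sigma=\frac{\eta}{16(D+1)^2},\qquad\theta_{j0}=\sigma U_{j,D+1}.
$$

Theorems 3 and 4 thus cover sparse polynomials of degree at most $D$ in each variable. Since (8) does not depend on $D$, we may let $D$ grow, which gives a nonparametric result. In it, the sum defining $I_j$ runs over all Chebyshev coefficients in $x_j$.

**Theorem 5 (Gaussian Kernel Interactions)** *Fix $\eta,\kappa>0$, and let the features be perturbed according to (8), with $z\in[-1,1]^d$ arbitrary. Suppose $y\in[-1,1]$ and $f=\mathbb E[y\mid x]$ is a sum of at most $s$ functions. Suppose each of them depends on at most $k$ features and has norm at most $1$ in the RKHS of the kernel $\exp(-\kappa\|x-x'\|^2)$ on those features. Then the three conclusions of Theorem 4 hold with probability at least $1-\delta$, using $\mathrm{poly}(k^k,s,1/\varepsilon,1/\delta,\log d)$ observations and $d\cdot\mathrm{poly}(k^k,s,1/\varepsilon,1/\delta,\log d)$ operations.*

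**Multiclass classification** We run REHSIC once for each class indicator. If every class probability satisfies the assumptions of Theorem 3, we obtain exactly the features that occur in the conditional law of $y$.

## 6 Conclusion

A greedy dependence filter can find sparse interactions of logarithmic order in polynomial time, however the underlying quantities depend on each other. It needs independent measurement noise with randomised moments, one of which is invisible to the regression function. That moment lets the filter correct for dependence among the features without cancelling the signal.

Our polynomials have large degree, and we have not tested the method on data. It remains open whether polynomial time is possible without a spare moment, as for independently flipped bits.

## Appendix

**Proof [Theorem 1]** If $\vartheta$ has density at most $1/(2\sigma)$, then for all $v\neq0$ and all $w$,

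$$
\mathbf E\,|v\vartheta+w|^{-1/2}\le\frac{|v|^{-1/2}}{2\sigma}\int_{-\sigma}^{\sigma}|u|^{-1/2}\,du=(\sigma|v|/4)^{-1/2}. \tag{9}
$$

Let $j_1<\dots<j_n$ be the positions of the nonzero entries of $t$, and abbreviate $\Delta_l=\Delta_{j_lt_{j_l}}$. Condition on the parameters of all other features. This fixes $\mathbb E[\Delta_tf]$, which we may assume to be nonzero, and preserves non-anticipation at $j_1,\dots,j_n$. Define

$$
S_l=\mathbb E[G_{t,l}\,\Delta_{l+1}\cdots\Delta_if]\quad(0\le l\le i),\qquad M_l=\mathbb E[\Delta_1\cdots\Delta_lf]\quad(i\le l\le n),
$$

with $G_{t,0}=1$. Then $S_i=\mathbb E[yG_{t,i}]$, $S_0=M_i$ and $M_n=\mathbb E[\Delta_tf]$.

Fix $1\le l\le i$, and put $j=j_l$, $a=t_j$ and $g=\Delta_{l+1}\cdots\Delta_if$. Expanding $g$ in $x_j$ gives

$$
2\sqrt D\,S_l=\sum_{b=0}^D\mathbb E\big[h_a(x_j)\phi_b(x_j)\;G_{t,l-1}\,\Delta_{jb}g\big]-\sum_{b=0}^D\mathbb E\big[\phi_b(x_j)\;p_{ja}\,G_{t,l-1}\,\Delta_{jb}g\big].
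$$

The functions $p_{ja}$, $G_{t,l-1}$ and $\Delta_{jb}g$ do not involve $x_j$, so each expectation factorises given $z$. Hold the predictors fixed. By (2), the second sum does not depend on $\theta_{j0}$. By (3), the first depends on it only through $b=a$. Therefore

$$
S_l=\frac{S_{l-1}}{2\sqrt D}\,\theta_{j0}+W,
$$

where $S_{l-1}$ and $W$ are determined by $p_1,\dots,p_j$ and the parameters other than $\theta_{j0}$. By non-anticipation, $\theta_{j0}$ is independent of $(S_{l-1},W)$. So (9) yields

$$
\mathbf E|S_l|^{-1/2}\le\rho^{-1/2}\,\mathbf E|S_{l-1}|^{-1/2}.
$$

Next fix $i\le l<n$, and put $j=j_{l+1}$ and $a=t_j$. By (2), $M_l=M_{l+1}\theta_{ja}+W'$, where $M_{l+1}$ and $W'$ are functions of the other parameters. No predictor enters here. So (9) yields

$$
\mathbf E|M_l|^{-1/2}\le\rho^{-1/2}\,\mathbf E|M_{l+1}|^{-1/2}.
$$

Chaining these $n$ inequalities, starting from the constant $M_n$, gives $\mathbf E|S_i|^{-1/2}\le(\rho^n|M_n|)^{-1/2}$. Markov's inequality completes the proof. ∎

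**Proof [Theorem 2]** Take coefficient vectors $w_0,\dots,w_D\in\mathbb R^n$. Put $g_a=\sum_uw_{au}F_u$ and $\|w\|^2=\sum_{a\ge0}\|w_a\|^2$. By (6) and the Cauchy-Schwarz inequality, $(\sum_{a\ge1}R_{ja}g_a)^2\le\sum_{a\ge1}g_a^2$. With (7), this gives

$$
\mathbb E\Big[\Big(g_0+\sum_{a\ge1}R_{ja}g_a\Big)^2\Big]\le\Lambda\|w\|^2+\frac{3\tau}{\sqrt D}\,\|w_0\|_1\sum_{a\ge1}\|w_a\|_1 .
$$

The last summand is at most $3n\tau\|w_0\|(\sum_{a\ge1}\|w_a\|^2)^{1/2}\le\frac32n\tau\|w\|^2$. This proves the first claim.

For the second, put $v_G=\mathbb E[yG]$. Then $\|v\|^2=\mathbb E[y\sum_Gv_GG]\le\sqrt2\,\|v\|$, so $\|v\|^2\le2$. ∎

Theorems 3 and 4 rest on three lemmas about the algorithm.

**Lemma 6** *The predictors of REHSIC are non-anticipating.*

**Proof** The predictors $p_1,\dots,p_j$ are determined by the values of $(x_{<j},\xi_{\le j})$ in $Z_1$ and of $(x_{<j},y)$ in $Z_2$. The parameters are independent. It therefore suffices to show that the law of these values, given $\theta$, does not depend on $\theta_{j0}$.

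Given $z$, the vector $\xi_j$ is independent of $(x_{<j},\xi_{<j})$. Its $2D$ values have probabilities $(1\pm\mathbb E[h_a(x_j)\mid z])/(2D)$. These are free of $\theta_{j0}$ by (3) with $b=0$.

Since $y$ is a sign, the law of $(x_{<j},y)$ is determined by the numbers $\mathbb E[u(x_{<j})]$ and $\mathbb E[u(x_{<j})f(x)]$ for bounded $u$. The former do not involve $\theta_j$. For the latter, expand $f$ in $x_j$ and factorise given $z$. Feature $j$ then enters only through $\mathbb E[\phi_b(x_j)\mid z]$, which is free of $\theta_{j0}$ by (2). ∎

**Lemma 7** *There is a sample size $m=\mathrm{poly}(D,1/\gamma)\log(2d/\delta)$ such that, for every $\theta$, the following holds with probability at least $1-\delta/4$. If $|t|\le k$ and $|\mathbb E[yG_{t,i}]|\ge2\gamma$ for all $1\le i\le|t|$, then $t\in\mathcal T$.*

**Proof** *Uniform accuracy.* We first count the states that the algorithm could reach on any data. A state consists of the list, the current feature and its partly fitted predictors. It is specified by:

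- at most $L$ feature indices, namely those that have contributed to $\mathcal L$ and the current one;
- for each of these features, $D$ sequences of at most $\tau^{-2}$ updates, each chosen from at most $2L^2$ possibilities;
- for each member of the list, its parent and its last factor.

The logarithm of the number of states is thus at most $L\log d+\mathrm{poly}(D,L)$.

In each state the algorithm consults at most $DL^2+DL$ statistics. Each is a U-statistic of order at most four, with kernel bounded by $K=D+4$. Such a statistic deviates from its mean by more than $\tau$ with probability at most $2\exp(-\lfloor m/4\rfloor\tau^2/(2K^2))$ (Hoeffding, 1963). By a union bound, for $m$ of the stated size, all of them are within $\tau$ of their means with probability at least $1-\delta/4$. We work on this event.

*The predictors.* At each update, $\mathbb E[(h_a(x_j)-p_{ja})FF']$ has the sign of $r$ and modulus greater than $\tau$. Since $|FF'|\le1$, the update lowers $\mathbb E[(h_a(x_j)-p_{ja})^2]$ by more than $\tau^2$. Clipping cannot raise this quantity, and it starts at no more than $1$. So the loop ends before its limit of $\tau^{-2}$ updates, and (7) holds for the current list.

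*The scores.* Taking $F'=1$ in (7) shows that every candidate has $|\mathbb E[G]|\le3\tau/2\le\gamma/10$. Thus $\mathrm{Cov}(G,y)$ is within $\gamma/10$ of $\mathbb E[yG]$. Also $\tau\le\gamma^2/2$. Hence a candidate with $|\mathbb E[yG]|\ge2\gamma$ passes the test in step 5, and a candidate that passes has $|\mathbb E[yG]|\ge\gamma/2$.

*The size of the list.* When feature $j$ is examined, at most $L-1$ earlier features have changed the list. Apply Theorem 2 to each of them and to $j$, noting that discarding functions does not increase the Gram norm. The list together with all candidates then has Gram norm at most $1+\frac32L^2\tau\le2$. So the nonconstant members and the passing candidates number at most $8/\gamma^2$ in total. The size limit in step 5 therefore never rejects a passing candidate.

It follows by induction on $i$ that $G_{t,i}$ is appended when feature $j_i$ is examined.∎

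**Lemma 8** *Let $f^*=\sum_{t\in\mathcal T}c^*_t\phi_t$ be the projection of $f$ in mean square onto the span of $\{\phi_t:t\in\mathcal T\}$. The coefficients $c^*$ are unique. For $\varepsilon'\in(0,1)$, a sample size $m=\mathrm{poly}((2/\sigma)^k,L,1/\varepsilon')\log(2/\delta)$ ensures that $\|\hat c-c^*\|_1\le\varepsilon'$ with probability at least $1-\delta/4$.*

**Proof** Put $n=|\mathcal T|\le2^kL$, and let $g=\sum_{t\in\mathcal T}w_t\phi_t$. Fix $z$. Since $\mathcal T$ is closed under $\preceq$, we can write

$$
g=\sum_{t\in\mathcal T}w'_t\prod_{j:\,t_j\ne0}\big(\phi_{t_j}(x_j)-\mathbb E[\phi_{t_j}(x_j)\mid z]\big).
$$

Given $z$, centred products on different sets of features are orthogonal. Those on the same set have a Gram matrix that is a principal submatrix of a tensor product of the covariances in (4). So $\mathbb E[g^2\mid z]\ge\sigma^k\|w'\|^2$.

Expanding the products gives $\|w\|\le\|w\|_1\le2^k\sqrt n\,\|w'\|$. Hence $\Gamma=(\mathbb E[\phi_t\phi_u])_{t,u\in\mathcal T}$ satisfies $\Gamma\succeq\lambda I$, with $\lambda=(\sigma/4)^k/n$. In particular, $c^*=\Gamma^{-1}v$ with $v_t=\mathbb E[y\phi_t]$, and $\|c^*\|\le\lambda^{-1/2}$.

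Suppose that the empirical versions $\hat\Gamma,\hat v$ have entrywise error at most $e=\varepsilon'(\lambda/n)^{3/2}/4$. Then $\hat\Gamma\succeq\lambda I/2$, and

$$
\|\hat c-c^*\|_1=\big\|\hat\Gamma^{-1}\big(\hat v-v-(\hat\Gamma-\Gamma)c^*\big)\big\|_1\le\frac{2\sqrt n}{\lambda}\Big(\sqrt n+\frac n{\sqrt\lambda}\Big)e\le\varepsilon'.
$$

Given $\theta$, the sample $Z_3$ is independent of $\mathcal T$. So Hoeffding's inequality gives the required accuracy. ∎

**Proof [Theorem 3]** Let $\mathcal D$ be the set of terms lying below some term with a nonzero coefficient, so that $|\mathcal D|\le2^ks$. For a level $\alpha_0\in(0,1]$, choose

$$
\beta=\frac{\delta}{4k2^ks},\qquad\gamma=\tfrac12\beta^2\rho^k\alpha_0 .
$$

By Lemma 6, Theorem 1 applies. Take a union bound over $t\in\mathcal D$ and $i\le|t|$, and combine it with Lemma 7. With probability at least $1-\delta/2$,

$$
t\in\mathcal D\ \text{ and }\ |\mathbb E[\Delta_tf]|\ge\alpha_0\quad\Longrightarrow\quad t\in\mathcal T. \tag{10}
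$$

Take $\alpha_0=\alpha$. Every maximal term of $\mathcal D$ has $\Delta_tf=c_t\ne0$, and so lies in $\mathcal T$. Hence $\mathcal D\subseteq\mathcal T$ and $c^*=c$. Lemma 8 with $\varepsilon'=\alpha/3$ gives both conclusions.

The quantities $1/\gamma$, $L$ and $1/\tau$ are polynomial in $Q$, so $m\le Q^C\log d$. We store the values of the members of $\mathcal L$ on $Z_1$ and $Z_2$. Each feature then costs $O(DL^2\tau^{-2}m)$ operations, and step 8 costs $\mathrm{poly}(2^kL)\,m$. ∎

**Proof [Theorem 4]** Put $\varepsilon'=\varepsilon\sqrt\sigma/8$, and use (10) with $\alpha_0=\varepsilon'/(s^2(2k)^k)$. For $u\in\mathcal D$,

$$
c_u=\mathbb E[\Delta_uf]-\sum_{t\in\mathcal D,\ t\succ u}c_t\,\mathbb E[\phi_{t-u}].
$$

Substitute this identity into itself until no coefficient remains on the right. This expresses $c_u$ as a sum over strictly increasing chains from $u$ to terms $t\in\mathcal D$. Each summand has modulus at most $|\mathbb E[\Delta_tf]|$.

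A chain from $u$ to $t$ is an ordered partition of at most $k$ features, so there are at most $k^k$ such chains. Consequently some $t\succeq u$ in $\mathcal D$ has

$$
|\mathbb E[\Delta_tf]|\ge\frac{|c_u|}{s(2k)^k}.
$$

By (10), $\mathcal T$ contains every $u$ with $|c_u|\ge\varepsilon'/s$. The omitted terms contribute at most $\varepsilon'$ to $f$ at any point. With Lemma 8, this gives $\mathbb E[(\hat f-f)^2]\le(2\varepsilon')^2\le\varepsilon^2$.

For any combination $g$ of terms, condition on $z$ and all features except $x_j$. Then (4) gives $\mathbb E[g^2]\ge\sigma I_j(g)^2$. As $I_j$ is a seminorm,

$$
|I_j(\hat f)-I_j(f)|\le2\varepsilon'/\sqrt\sigma=\varepsilon/4\qquad\text{for every }j .
$$

At most $kL$ features occur in $\hat f$, and the others have $I_j(\hat f)=0$. By the proof of Lemma 8, $\|\hat c\|_1$ is polynomial in $Q$. A further $\mathrm{poly}(Q)$ observations therefore estimate all $I_j(\hat f)$ to within $\varepsilon/5$, with probability at least $1-\delta/4$. We select the features whose estimate is at least $\varepsilon/2$. The costs are bounded as in Theorem 3. ∎

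**Proof [Theorem 5]** We use two standard facts.

- A function of norm at most $1$ in the Gaussian RKHS has an entire extension bounded by $\exp(2\kappa\|\mathrm{Im}\,w\|^2)$ (Steinwart et al., 2006).
- If a function is analytic and bounded by $B$ inside the ellipse with foci $\pm1$ and semi-axes $5/4$ and $3/4$, its $n$th Chebyshev coefficient is at most $2B\,2^{-n}$ in modulus (Trefethen, 2013, Theorem 8.1).

Applying the second fact in each variable, every component of $f$ has Chebyshev coefficients bounded by $2^ke^{2\kappa k}2^{-\sum_jt_j}$. Let $f_D$ be the expansion of $f$ truncated at degree $D$ in each variable. It has at most $s(D+1)^k$ terms, all of order at most $k$. It involves only features on which $f$ depends, and

$$
\|f-f_D\|_\infty\le\zeta:=sk\,4^ke^{2\kappa k}\,2^{-D}.
$$

Put $f'=f_D/(1+\zeta)$, so that $|f'|\le1$ and $\|f-f'\|_\infty\le2\zeta$.

Apply Theorem 4 to $f'$ with accuracy $\varepsilon/2$ and failure probability $\delta/2$, and let $M$ be the total number of observations used. The algorithm sees only rounded labels. Those generated by $f$ and by $f'$ can be coupled to agree on all observations, except with probability $M\zeta$. Moreover, Parseval's identity gives $I_j(g)\le\sqrt2\,\|g\|_\infty$. The conclusions therefore transfer from $f'$ to $f$ once $\zeta\le\varepsilon\delta/(8M)$.

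Put $N=k+\log(s/(\varepsilon\delta))+\log\log(16d)$. Since $\sigma=\eta/(16(D+1)^2)$, Theorem 4 gives $\log M=O(k\log(2kD)+N)$. So the condition on $\zeta$ holds for $D=\lceil C'N^2\rceil$, where $C'$ depends only on $\eta$ and $\kappa$. The quantity $Q$ of Theorem 4 is then $(2N)^{O(k)}s/(\varepsilon\delta)$. Finally, $N^k\le k^ke^N$, so $Q$ is polynomial in $k^k$, $s/(\varepsilon\delta)$ and $\log d$. ∎
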